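# FICTITIOUS PLAY IN A FINITE POPULATION: THE ULTRA LONG RUN AT AN INTERIOR ESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who use unperturbed fictitious play in a symmetric 2-player game with $n$ strategies and an interior evolutionarily stable strategy (ESS) $\mu^*$. At independent Poisson times each player records the strategy of a uniformly drawn member of the population, possibly herself. For every $N$ and all initial beliefs, we prove that almost surely there is a time after which the number of players using each strategy $i$ never differs from $N\mu_i^*$ by more than $n+1$. If $N$ is large and no proper partial sum of the $N\mu_i^*$ is an integer, we determine exactly which strategy distributions recur. If players never observe themselves, the long-run mean square of the discrepancy is still bounded independently of $N$. By contrast, in a zero-sum game whose only equilibrium $\mu^*$ is interior, with $N\mu^*$ not an integer vector, there are almost surely arbitrarily late times at which some strategy has no users.

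## 1. Introduction

In fictitious play [2, 18] each player chooses a best reply to the frequencies she has observed. Beliefs converge in several classes of games, among them the symmetric games with an interior ESS [9]. At a mixed equilibrium, however, this says little about behavior. Players who share a belief switch strategies together, and their play can cycle while the belief settles down [6, 12].

A familiar remedy is to make the players randomize [6]. Fudenberg and Takahashi [7] analyse finite populations with personal histories in this way, using smoothed best replies. Another remedy keeps exact best replies and relies on differences in experience to spread the population over the strategies. Hopkins [10] developed this idea for a continuum of players. Ramsza and Seymour [17] derived a continuity equation and a diffusion equation for it from a Poisson updating process. They showed that both lead to the mixed equilibrium of a $2\times2$ anti-coordination game, and left the long run of the diffusion in larger games open. Related equations appear in [11, 16].

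These equations let the population become infinite before time does. They do not tell us whether finitely many players can stay near a mixed equilibrium. One might expect errors of about $\sqrt N$ players, with occasional excursions of any size, as under repeated independent randomization. Smaller errors are known when learning sorts the players into a pure equilibrium, as in market entry games [3], but that argument uses a potential function.

We analyse the updating process of [17] with finitely many players, in any game with an interior ESS. Eventually the error in each strategy is at most $n+1$ players, at all times. The reason is that the population keeps solving an assignment problem: it fills the equilibrium quotas at almost the least total loss, as measured by the players' own beliefs. A larger error requires three independent coincidences among their histories, and Brownian motion in three dimensions is transient. Errors that require only two coincidences recur, provided that $N$ is large and the quotas are nondegenerate. This identifies the limit set of actual play exactly. We know of no earlier result of this kind.

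Several tools are borrowed. The time change by cumulative play is the finite counterpart of the solution in [17]. Our Lyapunov function is a Fenchel coupling in the sense of [15], with a random polyhedral regularizer generated by the histories. We also use the drift methods of [8, 14] and an entropy inequality of the type used in [1].

Section 2 sets up the model and its basic estimates. Section 3 gives the results and examines other matching rules. Section 4 concludes. The longer proofs are in the Appendices.

## 2. The model

### 2.1. General setting

Let $A$ be an $n\times n$ payoff matrix, with $n\ge2$, scaled so that $|a_{ij}|\le1$. Pure strategies are identified with the vertices $e_i$ of the simplex $\triangle_n$. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Also let $\operatorname{osc}v=\max_iv_i-\min_iv_i$ and $\mathbb R^n_0=\{z:\sum_iz_i=0\}$.

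Except in Section 3.3 and Remark 3.4, our results assume that the game has an interior ESS. This is equivalent to the following.

**Condition 2.1.** There are $\mu^*\in\operatorname{int}\triangle_n$ and $\kappa>0$ such that $\operatorname{osc}(A\mu^*)=0$ and $z\cdot Az\le-\kappa|z|^2$ for all $z\in\mathbb R^n_0$.

It follows that for nonzero $z\in\mathbb R_0^n$,
$$\operatorname{osc}(Az)\ge2\kappa|z|\qquad\text{and}\qquad A^{\mathrm T}z\ne0.\tag{1}$$

There are $N$ players. Player $k$ has weights $x_k\in\mathbb R^n_+$, whose normalization is her belief, and *scores* $y_k=Ax_k$. She plays $b_k=e_i$, where $i$ is the smallest index maximizing $y_{ki}$. Only the scores matter, and we allow arbitrary initial scores in $\mathbb R^n$. Put
$$m=\sum_kb_k,\qquad\mu=m/N,\qquad m^*=N\mu^*.$$
The next condition is assumed only where stated. For almost every $\mu^*$ it holds for all $N$.

**Condition 2.2.** There is no nonempty proper subset $J$ of the strategies for which $\sum_{i\in J}m_i^*$ is an integer.

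Constants $C$ may depend on $A$ and $N$, but not on time or on the initial scores. In almost sure statements, the constant in $O(\cdot)$ may be random.

### 2.2. Updating process

Each player has her own Poisson clock of rate 1. When it rings she observes a uniformly drawn member of the population and adds 1 to the weight of the strategy she sees. She therefore sees strategy $j$ with probability $\mu_j$, as in the updating process of [17].

The standard time change representation [5, Ch. 6], with independent unit Poisson processes $P_{kj}$, gives
$$y_k(t)=y_k(0)+A\big(c(t)+\xi_k(t)\big),\qquad c(t)=\int_0^t\mu(s)\,ds,\tag{2}$$
where $\xi_{kj}(t)=P_{kj}(c_j(t))-c_j(t)$. The $\xi_{kj}$ are orthogonal martingales with predictable variation $c_j$.

### 2.3. An assignment problem

The loss that player $k$ attributes to strategy $i$ is $g_{ki}=\max_jy_{kj}-y_{ki}$. The fractional assignments that fill the equilibrium quotas form the polytope
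$$\Pi=\Big\{\pi\in(\triangle_n)^N:\sum_k\pi_k=m^*\Big\}.$$
Writing $\langle\pi,y\rangle=\sum_k\pi_k\cdot y_k$, define the *cost*
$$U(y)=\min_{\pi\in\Pi}\langle\pi,g\rangle=\sum_k\max_iy_{ki}-\max_{\pi\in\Pi}\langle\pi,y\rangle.\tag{3}$$
We abbreviate $U(y(t))$ to $U(t)$. The cost is nonnegative and positively homogeneous, and $|U(y)-U(y')|\le\sum_k\operatorname{osc}(y_k-y'_k)$.

Write $y+v$ for the result of adding the same $v\in\mathbb R^n$ to every $y_k$. This operation does not change the optimal assignments. If $\theta$ is the smallest positive entry of any vertex of $\Pi$, then an optimal vertex $\pi$ satisfies
$$g_{ki}\le U(y)/\theta\qquad\text{whenever }\pi_{ki}>0.\tag{4}$$

We regard a set of pairs $(k,i)$ as a bipartite graph on the players and strategies. An array $u=(u_{ki})$ is *balanced* if its row and column sums vanish. For balanced $u$,
$$-\langle u,g(t)\rangle=\langle u,y(t)\rangle=\langle u,y(0)\rangle+\sum_k(A^{\mathrm T}u_k)\cdot\xi_k(t).\tag{5}$$
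The common term $c(t)$ cancels, so this is a martingale.

**Lemma 2.3.** *Under Condition 2.2, the support of every $\pi\in\Pi$ connects all players and strategies, and*
$$\operatorname{osc}v\le C\big(U(y)+U(y+v)\big).\tag{6}$$
*Consequently*
$$|c(t+\tau)-c(t)-\tau\mu^*|\le C\big(U(t)+U(t+\tau)+|\xi(t+\tau)-\xi(t)|\big).\tag{7}$$

*Proof.* If a component of the support has strategy set $J$, then $\sum_{i\in J}m_i^*$ equals its number of players. Hence $J$ contains every strategy.

Take a vertex that is optimal for $y$, and therefore for $y+v$. If it splits a player between $i$ and $j$, then (4) gives $|v_i-v_j|\le(U(y)+U(y+v))/\theta$. Any two strategies are joined by at most $n-1$ such links, which proves (6).

For (7), take $v=A(c(t+\tau)-c(t))$ and use (1), (2) and the Lipschitz bound on $U$. □

### 2.4. Solutions

The losses of individual players are typically of order $\sqrt t$. The cost is far smaller.

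**Proposition 2.4.** *There are $\lambda,K>0$ such that $\mathbf Ee^{\lambda U(t)}\le C$ whenever $t\ge KU(0)$. Almost surely, $U(t)=O(\log t)$.*

The proof is in Appendix A. This bound lets us replace the random clocks in (2) by deterministic ones.

**Proposition 2.5.** *Almost surely $c(t)=t\mu^*+O(t^{0.51})$. On a suitable probability space there are independent Brownian motions $B_1,\dots,B_N$ in $\mathbb R^n$, each with covariance $\operatorname{diag}(\mu^*)$, such that almost surely*
$$\xi_k(t)=B_k(t)+O(t^{0.26}).\tag{8}$$
*For linearly independent balanced arrays $u^1,\dots,u^d$, the process $(\langle u^a,y(t)\rangle)_{a\le d}$ differs by $O(t^{0.26})$ from a nondegenerate Brownian motion in $\mathbb R^d$.*

*Proof.* Since $c_j(t)\le t$, we have $\xi(t)=O(t^{0.51})$. If every player had scores $Ac$, the cost would be
$$N\big(\max_i(Ac)_i-\mu^*\cdot Ac\big)\ge(\min_im_i^*)\operatorname{osc}(Ac).$$
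This differs from $U(t)$ by $O(1+|\xi(t)|)$. Proposition 2.4 and (1) now give the estimate for $c$.

By [13], we can construct independent standard Brownian motions $W_{kj}$ with $P_{kj}(s)-s-W_{kj}(s)=O(\log s)$. Put $B_{kj}(t)=W_{kj}(\mu_j^*t)$. Brownian increments over subintervals of $[0,t]$ of length $O(t^{0.51})$ are uniformly $O(t^{0.26})$, which proves (8).

The last assertion follows from (5). By (1), every nonzero balanced array has $A^{\mathrm T}u_k\ne0$ for some $k$, so the covariance is nondegenerate. □

## 3. Discussion

### 3.1. Strategy distribution

A *transfer* is a vector $\alpha(e_j-e_i)$ with $i\ne j$ and $0\le\alpha\le1$. It moves at most one player's worth of mass from one strategy to another. Define
$$\mathcal R=\{m\in\mathbb Z^n_+:\ m^*-m\text{ is a sum of }n+1\text{ transfers}\}.$$

**Theorem 3.1.** *Assume Condition 2.1 and the updating process of Section 2.2, with any initial scores.*

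*(i) For every $N$, almost surely $m(t)\in\mathcal R$ for all sufficiently large $t$. In particular, eventually*
$$|m_i(t)-N\mu_i^*|\le n+1\qquad\text{for all }i.$$

*(ii) If also Condition 2.2 holds and $\min_im_i^*\ge2n+2$, then almost surely every element of $\mathcal R$ is visited at arbitrarily late times.*

Under the hypotheses of (ii), the limit set of $m(t)$ is exactly $\mathcal R$. It depends on the payoffs only through $\mu^*$. We give two examples before the proof.

**Example 3.2.** The anti-coordination game studied in [17] has
$$A=\begin{bmatrix}0&\alpha_1\\\alpha_2&0\end{bmatrix},\qquad\alpha_1,\alpha_2>0,\qquad\mu_1^*=\frac{\alpha_1}{\alpha_1+\alpha_2}.$$
Here $\mathcal R$ is given by $|m_1-m_1^*|\le3$. With a million players and $\mu_1^*=1/3$, the number using the first strategy eventually takes only the six values $333331,\dots,333336$. It returns to each of them forever.

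**Example 3.3.** In Rock–Paper–Scissors, let a win pay $w>0$, a loss $-l<0$ and a tie $0$. Then $z\cdot Az=-\frac12(w-l)\|z\|^2$ on $\mathbb R_0^3$. If $w>l$, every count eventually stays within 4 of $N/3$, although the game has no potential. If $w\le l$ and $3\nmid N$, Proposition 3.6 below shows that some count is zero at arbitrarily late times.

*Proof of Theorem 3.1.* At time $t$ choose an optimal vertex $\pi$. Let $\Gamma(t)$ consist of its support together with the $N$ pairs $(k,i)$ for which $b_k=e_i$. By (4) and Proposition 2.4, all losses on $\Gamma(t)$ are $O(\log t)$.

Fix a graph $\Gamma$ with at least $N+n+2$ edges. Being balanced imposes at most $N+n-1$ independent linear conditions, so $\Gamma$ supports three independent balanced arrays $u^1,u^2,u^3$. Let $Z(t)=(\langle u^a,y(t)\rangle)_{a\le3}$. By (5), $Z(t)=O(\log t)$ along the times at which $\Gamma(t)=\Gamma$.

A nondegenerate Brownian motion in $\mathbb R^3$ almost surely has norm greater than $t^{0.4}$ for all large $t$ [4]. Proposition 2.5 therefore shows that $\Gamma(t)\ne\Gamma$ for all large $t$.

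There are finitely many graphs, so eventually $\Gamma(t)$ has at most $N+n+1$ edges. The identity
$$m^*-m=\sum_{(k,i)\in\Gamma(t),\ e_i\ne b_k}\pi_{ki}(e_i-b_k)$$
then has at most $n+1$ terms. This proves (i). Part (ii) is proved in Appendix B. □

**Remark 3.4.** Let $\mu^*$ be an equilibrium of any symmetric game, with support $J$ of size at least two. Suppose that strategies outside $J$ earn strictly less against $\mu^*$, and that the game restricted to $J$ satisfies Condition 2.1. On the event that all beliefs converge to $\mu^*$, the process agrees from some integer time onward with the restricted process started at that time. There are countably many such starting times. Hence Theorem 3.1, stated for the restricted game, holds almost surely on this event.

### 3.2. Individual play

The assignment problem also tells us who plays what. Let $\pi^B(t)$ maximize $\sum_k\pi_k\cdot AB_k(t)$ over $\Pi$. For each $t>0$ the maximizer is almost surely unique.

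**Proposition 3.5.** *Under Conditions 2.1 and 2.2, almost surely*
$$\frac1T\int_0^T\big(b(t)-\pi^B(t)\big)\,dt\to0.$$
*Hence the frequencies of the players' own actions converge in law to $\int_0^1\pi^B(s)\,ds$.*

*Proof.* Divide time into windows at the points $t_j=j^3$. Call window $j$ *regular* if the values of $\sum_k\pi_k\cdot AB_k(t_j)$ at distinct vertices differ by at least $t_j^{0.4}$. A difference of distinct vertices is a nonzero balanced array, so a window is irregular with probability $O(t_j^{-0.1})$. By Markov's inequality and Borel–Cantelli along $T=2^l$, the irregular windows almost surely have density zero.

Within window $j$, both $B$ and $\xi$ vary by $O(t_j^{0.34})$. Throughout a late regular window, a single vertex $\pi$ therefore equals $\pi^B(t)$ and is optimal for $y(t)$. Every other vertex costs at least $t_j^{0.4}/2$.

The support of a vertex has no cycles, so by Lemma 2.3 the support of $\pi$ is a spanning tree. Suppose a player's current strategy were outside this tree. Adding that edge and moving mass around the resulting cycle would give another vertex, of cost $O(\log t)$ by (4). This is impossible.

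The average of $b$ over the window is thus supported on the tree. Its row sums are 1, and its column sums are $m^*+o(1)$ by (7). An array on a tree is a linear function of these sums, so the average is $\pi+o(1)$. This proves the first assertion. The second follows by Brownian scaling. □

In Example 3.2, take $\alpha_1=\alpha_2$ and $N$ odd. Then $\pi^B$ gives the first strategy to the players above the median of $N$ independent scalar Brownian motions, and splits the median player. As $N\to\infty$ the median at each fixed time tends to zero. The limiting law of a player's frequency therefore tends to Lévy's arcsine law. Individual frequencies remain widely scattered while the total is right to within three players.

### 3.3. Zero-sum and unstable games

The strict negativity in Condition 2.1 cannot be weakened to $z\cdot Az\le0$. The next result applies in particular to zero-sum games.

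**Proposition 3.6.** *Suppose that $\mu^*$ is the only interior symmetric equilibrium, that $z\cdot Az\ge0$ on $\mathbb R^n_0$, and that $m^*\notin\mathbb Z^n$. Then almost surely there are arbitrarily late times at which some strategy has no users.*

*Proof.* Let $\zeta$ be the first time at which some strategy has no users. By the Markov property and Lévy's zero–one law, it suffices to bound $\mathbf P(\zeta<\infty)$ away from zero uniformly in the initial scores.

Uniqueness of $\mu^*$ makes the bilinear form $z\cdot Az'$ nondegenerate on $\mathbb R_0^n$. Hence $q=A^{\mathrm T}(m-m^*)$ never vanishes. There are finitely many count vectors, so $\sum_j\mu_jq_j^2\ge\gamma$ before $\zeta$, for some $\gamma>0$.

Fix $L$ and take $T$ large. Let $\mathbf Q$ be the law on $[0,T]$ under which each player observes $j$ at rate $\mu_j(1+Lq_j/\sqrt T)$. Put $V=\sum_k(\max_iy_{ki}-\mu^*\cdot y_k)\ge0$. By convexity, its $\mathbf Q$-drift before $\zeta$ is at least
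$$(m-m^*)\cdot A\mu+\frac L{\sqrt T}\sum_j\mu_jq_j^2\ge\frac{\gamma L}{\sqrt T}.$$

While every strategy is some player's best reply, $V\le C\sum_k|y_k-y_1|$. These differences are $\mathbf Q$-martingales with bounded jumps and bounded jump rates. For $T$ large enough, depending on $L$ and the initial scores, we obtain
$$\frac{\gamma L}{\sqrt T}\,\mathbf E_{\mathbf Q}(\zeta\wedge T)\le\mathbf E_{\mathbf Q}V(\zeta\wedge T)\le C\sqrt T,$$
with $C$ independent of $L$. Choosing $L=2C/\gamma$ gives $\mathbf Q(\zeta\le T)\ge1/2$.

The likelihood formula for jump processes gives $\mathbf E(d\mathbf Q/d\mathbf P)^2\le e^{C'L^2}$. By Cauchy–Schwarz, $\mathbf P(\zeta\le T)\ge\frac14e^{-C'L^2}$. □

### 3.4. Other matching rules

We consider two changes to Section 2.2, neither of which is visible in a continuum. Both results are proved in Appendix C.

First, suppose a player observes only *other* players. Then (5) acquires a drift, and the argument by transience no longer applies. A bound independent of $N$ survives in mean square.

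**Theorem 3.7.** *Assume Condition 2.1 and $N\ge2$. Let each player, at rate 1, observe a uniformly drawn player other than herself. Then for all $T>0$,*
$$\left(\frac1T\,\mathbf E\int_0^T|m-m^*|^2dt\right)^{1/2}\le\frac{n-1}\kappa+\left(\frac N{\kappa T}\Big[U(0)+2(n-1)N\sqrt{nT\log(1+2NT)}\Big]\right)^{1/2}.$$

The last term vanishes as $T\to\infty$. For uniformly bounded initial scores it is bounded independently of $N$ once $T\ge N^4\log N$.

Second, suppose both participants learn from a match.

**Proposition 3.8.** *Let ordered pairs be drawn uniformly from $\{1,\dots,N\}^2$ at rate $N/2$, and let each member simultaneously record the other's strategy. A player paired with herself records her own strategy twice. Under Condition 2.1 there is $N_0(A)$ such that the conclusion of Theorem 3.1(i) holds for every $N\ge N_0(A)$ satisfying Condition 2.2.*

## 4. Conclusions

We have taken the ultra long run in the Poisson model of [17] while keeping the population finite. In any game with an interior ESS, exact best replies to private histories eventually hold every strategy count within $n+1$ of its equilibrium value. For large populations with nondegenerate quotas, the limit set is exactly the set of count vectors within $n+1$ transfers of equilibrium.

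Both approximations in [17] have a counterpart in the proof. The common translation of beliefs, which is the continuity limit, drives the assignment cost down. An optimal assignment then leaves $n-1$ fractional transfers. The diffusion of beliefs relative to one another adds two more, because two is the largest dimension in which Brownian motion is recurrent.

Some questions remain. Theorem 3.1 gives no estimate of the time after which its bound holds. The two changes in Section 3.4 are treated separately, so we have not covered matches between distinct players who both update simultaneously. We also do not classify the games in which $z\cdot Az$ takes both signs on $\mathbb R_0^n$.

## Appendix A. The bound on the cost

### A.1. A deterministic estimate

**Lemma A.1.** *There are $\epsilon\in(0,1)$ and $\gamma>0$ with the following property. Let measurable paths on $[0,1]$ satisfy (2), where $\mu=\frac1N\sum_kb_k$ and each $b_k(s)$ maximizes $y_k(s)$. If $|\xi_k(s)|\le\epsilon$ for all $k,s$ and $U(0)>4N$, then $U(1)\le U(0)-\gamma$.*

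*Proof.* For a nonempty set $S$ of strategies, let $\triangle(S)$ be the corresponding face of $\triangle_n$. There are finitely many polytopes $\sum_k\triangle(S_k)$. Let $d>0$ be the least distance from $m^*$ to one that does not contain it, and put $\gamma=\kappa d^2/(2N)$.

Each score changes by at most 2 on $[0,1]$. Player $k$ therefore uses only strategies in $S_k=\{i:g_{ki}(0)\le4\}$. Moreover $m^*\notin\sum_k\triangle(S_k)$, since otherwise $U(0)\le4N$.

Suppose there are counterexamples with $\epsilon\to0$. Normalize $\max_iy_{ki}(0)=0$. Along a subsequence, the sets $S_k$ are constant, the initial scores on $S_k$ converge, and $b_k$ converges weakly in $L^2$ to a path $\sigma_k$ in $\triangle(S_k)$. Put $\bar m=\sum_k\sigma_k$, so that $|\bar m-m^*|\ge d$ almost everywhere. The scores on $S_k$ converge uniformly to Lipschitz functions $\bar y_{ki}$ with derivatives $(A\bar m)_i/N$.

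The identity $\int_0^1(\max_{i\in S_k}y_{ki}-b_k\cdot y_k)\,ds=0$ passes to the limit. Thus $\sigma_k(s)$ is supported on the maximizers of $\bar y_k(s)$ for almost every $s$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence
$$\frac d{ds}\max_{i\in S_k}\bar y_{ki}=\frac1N\,\sigma_k\cdot A\bar m\qquad\text{a.e.}$$

Meanwhile $\max_\Pi\langle\pi,y\rangle$ increases by $m^*\cdot Ac(1)+O(\epsilon)$. By (3) and Condition 2.1,
$$U(1)-U(0)\to\frac1N\int_0^1(\bar m-m^*)\cdot A(\bar m-m^*)\,ds\le-2\gamma.$$
This is a contradiction. □

### A.2. Proof of Proposition 2.4

Rescale time and scores by $\tau$, and suppose that $U(0)>4N\tau$. Lemma A.1 gives $U(\tau)-U(0)\le-\gamma\tau$ unless some $|\xi_k|$ exceeds $\epsilon\tau$ on $[0,\tau]$. By Doob's inequality this exception has probability at most $C/\tau$.

In every case $|U(\tau)-U(0)|\le2M$, where the number $M$ of observations is Poisson with mean $N\tau$. By Cauchy–Schwarz, for a large fixed $\tau$,
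$$\mathbf E[U(\tau)-U(0)]\le-\gamma\tau+C\sqrt\tau\le-1.$$
For small $\lambda>0$, Taylor's formula then gives
$$\mathbf Ee^{\lambda(U(\tau)-U(0))}\le1-\lambda+2\lambda^2\,\mathbf E[M^2e^{2M}]\le1-\lambda/2.$$

If instead $U(0)\le4N\tau$, then $\mathbf Ee^{\lambda U(\tau)}\le C$. Thus from every state,
$$\mathbf Ee^{\lambda U(\tau)}\le(1-\lambda/2)e^{\lambda U(0)}+C.$$
Iterate this, and bound the last incomplete interval by its number of observations. We obtain $\mathbf Ee^{\lambda U(t)}\le C(1+e^{\lambda U(0)-\rho t})$ for some $\rho>0$. Take $K=\lambda/\rho$.

Borel–Cantelli gives $U(t)=O(\log t)$ at integer times. The number of observations in $[t,t+1]$ is also $O(\log t)$, so the bound holds at all times. □

## Appendix B. Recurrence

We prove Theorem 3.1(ii). Fix $m^\circ\in\mathcal R$.

### B.1. Reduction to a planar process

Write $m^*-m^\circ=\sum_{l=1}^{n+1}\alpha_l(e_{j_l}-e_{i_l})$. Then $m_i^\circ\ge n+1$ for every $i$. Choose a pure profile $b^\circ$ with counts $m^\circ$, and distinct players $k_l$ with $b^\circ_{k_l}=e_{i_l}$. Applying transfer $l$ to player $k_l$ gives an assignment $\pi^\circ\in\Pi$.

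Let $\Gamma$ consist of the support of $b^\circ$ and the pairs $(k_l,j_l)$. It contains the support of $\pi^\circ$, so it is connected. It has $N+n+1$ edges, so the balanced arrays supported on it form a plane.

Choose a basis $u^1,u^2$ of this plane and put $Z=(\langle u^1,y\rangle,\langle u^2,y\rangle)$. By (5), $Z$ is a martingale with predictable covariance $\sum_jc_j(t)\Sigma_j$, where
$$(\Sigma_j)_{ab}=\sum_k(A^{\mathrm T}u^a_k)_j\,(A^{\mathrm T}u^b_k)_j.\tag{9}$$
By (1), we may choose the basis so that $\sum_j\mu_j^*\Sigma_j=I$.

Fix a spanning tree of $\Gamma$ and write
$$y_{ki}=s_k+v_i+\ell_{ki},\qquad\text{with }\ell=0\text{ on the tree}.\tag{10}$$
For an edge $e$ outside the tree, $\ell_e=\langle u^e,y\rangle$, where $u^e$ has alternating entries $\pm1$ on the cycle closed by $e$. For $e\in\Gamma$, $\ell_e$ is a linear function of $Z$. The arrays $u^1$, $u^2$ and $u^e$ for $e\notin\Gamma$ are linearly independent.

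Call an integer time $T$ *favorable* if
$$\|Z(T)\|\le T^{0.3},\qquad U(T)\le T^{0.3},\qquad\ell_e(T)\le-\sqrt T\quad\text{for all }e\notin\Gamma.$$

**Lemma B.1.** *Almost surely there are infinitely many favorable times.*

*Proof.* Let $(Z^B,\ell^B)$ be the Brownian approximation to $(Z,(\ell_e)_{e\notin\Gamma})$ from Proposition 2.5. Then $\ell^B$ is a linear function of $Z^B$ plus a nondegenerate Brownian motion $\ell^\perp$ independent of $Z^B$.

The planar Gaussian random walk is recurrent, so there are integers $t_j\to\infty$, determined by $Z^B$, with $\|Z^B(t_j)\|\le1$. Condition on $Z^B$. The events $\{\max_e\ell_e^\perp(t_j)\le-2\sqrt{t_j}\}$ all have the same positive probability. Hence the event
$$\liminf_j\ \max_e\ell^\perp_e(t_j)/\sqrt{t_j}\le-2$$
has positive probability. It is a tail event for the increments of $\ell^\perp$, so it has probability one. Propositions 2.4 and 2.5 complete the proof. □

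### B.2. From a favorable time to a bounded set

The Brownian approximation is too coarse to bring $Z$ within a bounded distance of zero. We use a Lyapunov function for this step.

**Lemma B.2.** *There are constants $R_1,R_2$ with the following property. From any sufficiently late favorable time, the process has conditional probability at least $1/5$ of reaching a state where*
$$\|Z\|\le R_1,\qquad U\le R_2,\qquad\ell_e\le0\quad\text{for all }e\notin\Gamma.\tag{11}$$

*Proof.* For a constant $R\ge3$, put
$$r=(\|Z\|^2+R^2)^{1/2},\qquad h=\log r-r^{-1/4},\qquad G=h+U^2r^{-3/2}\ge0.$$
From a given state, run the process for time $\tau=r+KU$. Mark values at the end of this step with a prime, and let $D=Z'-Z$. Until $R$ is fixed, constants do not depend on it.

Proposition 2.4 gives $\mathbf EU'^4\le C$. The Burkholder–Davis–Gundy inequality gives $\mathbf E\|D\|^p\le C\tau^{p/2}$ for $1\le p\le6$. Also $\mathbf ED=0$, and by (7) and (9),
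$$\|\mathbf EDD^{\mathrm T}-\tau I\|\le C(U+\sqrt\tau).$$

As a function of $Z$, $h$ has derivatives of order $j=1,2,3$ bounded by $Cr^{-j}$. Its Laplacian satisfies
$$\Delta h\le-\tfrac1{16}r^{-9/4}+3R^2r^{-4}.$$
The remainder in its second-order Taylor expansion is at most $C\|D\|^3r^{-3}$. For $\|D\|\le r/2$ this follows from the third derivatives. For larger $D$ it follows from $h'-h\le1+\|D\|/r$ and the bounds on the first two derivatives. Therefore
$$\mathbf Eh'-h\le\tfrac\tau2\Delta h+Cr^{-2}(U+\sqrt\tau)+C\tau^{3/2}r^{-3}.$$

Next, $\mathbf Er'^{-3}\le8r^{-3}+\mathbf P(\|D\|>r/2)\le C(r^{-3}+\tau^3r^{-6})$. By Cauchy–Schwarz,
$$\mathbf E[U'^2r'^{-3/2}]\le C(r^{-3/2}+\tau^{3/2}r^{-3}).$$
Substituting $\tau=r+KU$ in the error terms, we obtain
$$\mathbf EG'-G\le\tfrac\tau2\Delta h+Cr^{-3/2}-U^2\big(r^{-3/2}-Cr^{-2}\big).$$

Fix $R$ so that the last bracket is at least $\frac12r^{-3/2}$. Since $\tau\ge r$, there is $R_1$ such that
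$$\mathbf EG'-G\le-\tfrac1{128}\,\tau r^{-9/4}\tag{12}$$
whenever $r>R_1$. For $r\le R_1$, the negative term quadratic in $U$ dominates once $U$ exceeds some $R_2$. So (12) holds outside the set $\mathcal D=\{r\le R_1,\ U\le R_2\}$.

Start at a favorable time $T$ and take successive steps of this kind. The first has length $O(T^{0.3})$. By Jensen's inequality, at its end $\mathbf EG\le0.3\log T+C$. Stop at the end of the first step that finishes in $\mathcal D$ or with $r\ge T^{0.4}$. Let $\sigma$ be the total elapsed time. Summing (12) over the steps after the first and using Fatou's lemma gives
$$\mathbf EG(T+\sigma)\le0.3\log T+C,\qquad\mathbf E\sigma\le CT^{0.9}\log T.$$

If $r\ge T^{0.4}$, then $G\ge0.4\log T-1$. The process therefore stops in $\mathcal D$ with probability at least $1/4-o(1)$.

Each $\ell_e$ is a martingale whose increment over this period has second moment at most $C\,\mathbf E\sigma=o(T)$. For $e\notin\Gamma$ it starts at or below $-\sqrt T$, so it ends above zero with probability $o(1)$. □

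### B.3. Reaching the prescribed profile

Consider a state satisfying (11). By (10), the scores $y-v$ have bounded losses on $\Gamma$. Using the assignment $\pi^\circ$, we get $U(y-v)\le C$. Now (6) gives $\operatorname{osc}v\le C$. The actual losses on $\Gamma$, and in particular the losses of the strategies $b_k^\circ$, are therefore at most a constant $C_1$.

For each $i$ there is $w^i\in\mathbb Z^n_+$ with $(Aw^i)_i-(Aw^i)_j>C_1$ for all $j\ne i$. To see this, note that by (1) the matrix $A$ maps $\mathbb R_0^n$ onto $\mathbb R^n$ modulo constant vectors. Take a preimage of a large multiple of $e_i$, add a multiple of $\mu^*$ to make it positive, and round. A player with $b_k^\circ=e_i$ who makes the observations listed in $w^i$ then plays $e_i$.

Suppose every strategy is in use, and select one user of each. Let the other $N-n$ players in turn make the required observations by watching these $n$ players. Since $m_i^\circ\ge n+1$, every strategy now has a user among the $N-n$. The selected players can then make their own required observations. This sequence has bounded length, and each prescribed observation is the next event with probability at least $N^{-2}$. Thus $m^\circ$ is reached with probability at least some constant $p>0$.

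Let $E_M$ be the event that, after time $M$, either $m^\circ$ is visited or some strategy has no users. We have shown that $\mathbf P(E_M\mid\mathcal F_T)\ge p/5$ at all sufficiently late favorable times, where $\mathcal F_T$ is the history of the process. By Lemma B.1 and Lévy's zero–one law, every $E_M$ has probability one. By part (i), all strategies are eventually always in use. Hence $m^\circ$ is visited at arbitrarily late times. □

## Appendix C. Other matching rules

### C.1. Proof of Theorem 3.7

We first bound the total number $S(T)$ of strategy changes up to time $T$.

Take as the state the array of observation counts, regarded as a point of $\mathbb Z^{Nn}$. For $k\ne l$, let $\phi_{kl}$ add $b_l$ to row $k$. Since $b_l$ depends only on row $l$, this map is a bijection whose orbits lie on straight lines. The set of scores at which a given strategy is chosen is convex. Hence $b_k$ changes at most $n-1$ times along an orbit.

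Run a clock of rate $2N$. At each ring, do nothing with probability $1/2$, and otherwise apply a uniformly chosen $\phi_{kl}$. Let $p_j$ be the law after $j$ rings and $H_j$ its entropy. Then $H_0=0$ and $H_j\le Nn\log(1+j)$.

Bijections preserve entropy. Writing $\phi_{kl}p_j$ for the image law and averaging over $k\ne l$, we have
$$H_{j+1}-H_j=\tfrac12\operatorname{KL}(p_j\,\|\,p_{j+1})+\tfrac12\operatorname{avg}\operatorname{KL}(\phi_{kl}p_j\,\|\,p_{j+1})\ge\tfrac18\operatorname{avg}|\phi_{kl}p_j-p_j|^2.$$
The last step uses Pinsker's inequality and the triangle inequality.

The law $p_j$ has finite support. On each orbit its largest value is therefore at most half the sum of $|\phi_{kl}p_j-p_j|$ over that orbit. So the next ring causes a change of strategy with probability at most
$$\tfrac{n-1}4\operatorname{avg}|\phi_{kl}p_j-p_j|\le(n-1)\sqrt{(H_{j+1}-H_j)/2}.$$
Sum over $j$ using Cauchy–Schwarz. Then average over the Poisson number of rings, using the concavity of $\sqrt{j\log(1+j)}$. This gives
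$$\mathbf ES(T)\le(n-1)N\sqrt{nT\log(1+2NT)}.\tag{13}$$

Now put $\eta=m-m^*$. Among the optimal assignments choose one minimizing $\sum_k|\pi_k-b_k|$. Consider the flow between strategies given by $f_{ij}=\sum_{k:\,b_k=e_i}\pi_{kj}$ for $i\ne j$. It has no directed cycle. Otherwise, returning a little mass around the cycle to the players' own strategies would keep the quotas, not increase the cost, and reduce the distance to $b$.

The flow thus decomposes into paths of length at most $n-1$ and total mass $|\eta|/2$. Hence
$$\sum_k|\pi_k-b_k|\le(n-1)|\eta|.$$

When player $k$ observes $j$, her maximal score increases by at most $b_k\cdot Ae_j$, plus 2 if she changes strategy. Let $s$ be the current rate of such changes. Holding $\pi$ fixed in (3), we find that the drift of $U$ is at most
$$\frac1{N-1}\sum_k(b_k-\pi_k)\cdot A(m-b_k)+2s\le\frac{-\kappa|\eta|^2+(n-1)|\eta|}{N-1}+2s.$$
Let $X$ be the left side of the inequality in the theorem. Integrating, and using $U\ge0$, gives
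$$\kappa X^2\le(n-1)X+\frac NT\big(U(0)+2\,\mathbf ES(T)\big).$$
The theorem follows from (13). □

### C.2. Proof of Proposition 3.8

Define $\xi_k$ as player $k$'s observation counts minus $c$. It is again a martingale with bounded jumps and bounded jump rate, and (2) holds. The proofs of Lemma 2.3 and Proposition 2.4 apply with different constants.

In the proof of Theorem 3.1(i), choose $u^1,u^2,u^3$ to be alternating arrays on simple cycles. It suffices to show that $\|Z(t)\|/\log t\to\infty$ almost surely.

These arrays involve at most $3n$ players. Up to relabelling, they belong to a finite list that does not depend on $N$. Normalize $Z$ as in (9). Its covariance rate is $\sum_j\mu_j\Sigma_j$ plus cross terms from matches among these players. The cross terms have norm at most $C_0/N$, where $C_0$ depends only on $A$.

For large $T$, observe the process from time $T/2$ on a grid of mesh $\tau=T^{0.1}$, and stop at the first grid time with $U>T^{0.01}$. By (7) and Proposition 2.4, each increment $D$ before stopping has conditional covariance within $\tau(C_0/N+o(1))$ of $\tau I$.

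Put $r=(\|Z\|^2+T^{0.4})^{1/2}$ and $h=r^{-1/2}$. In three dimensions $\Delta h\le-\frac14r^{-5/2}$, and the second derivatives of $h$ are bounded by an absolute constant times $r^{-5/2}$. The second-order Taylor remainder is at most $C(\|D\|^3r^{-7/2}+\|D\|^4r^{-4})$, whose mean is $o(\tau r^{-5/2})$. Thus for $N\ge N_0(A)$ and large $T$,
$$\mathbf Eh'-h\le-\tfrac1{16}\tau r^{-5/2}.$$

Since $h\le T^{-0.1}$, the expected time to stop or to reach $r\ge T^{0.4}$ is at most $16T^{0.9}$. One of these happens before time $T$ with probability $1-O(T^{-0.1})$. From $r\ge T^{0.4}$, the maximal inequality for the supermartingale $h$ bounds the probability of returning to $r\le2T^{0.2}$ on the grid before stopping by $O(T^{-0.1})$.

Apply Borel–Cantelli along $T=2^l$. By Proposition 2.4, for all large such $T$ there is no stopping before time $2T$. Between grid times in this range, $Z$ moves by $O(T^{0.1})$. Hence, almost surely, $\|Z\|\ge T^{0.2}$ throughout $[T,2T]$ for all large dyadic $T$. □
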